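# Concordance-assisted learning with many Gaussian covariates: for most costs, the threshold keeps its cube root limit after losing the oracle property

Claude

*Autonomous unpublished manuscript*

**Summary.** Concordance-assisted learning fits a prescriptive index by maximizing a concordance function, and then fits a threshold on the same data. When the number $p$ of covariates is fixed, the index converges faster than the threshold and can be treated as known. We ask what happens when $p$ is so large that this order is reversed. We assume Gaussian covariates, a smooth monotonic index model, a known propensity score, and bounded outcomes that depend on a fixed number of linear combinations of the covariates. Let $p\log^2 n=o(n^{1/2})$. Then, for treatment costs outside a set of vanishing measure, the threshold has the same Chernoff limit as the oracle threshold computed from the true index. The two are asymptotically equivalent if and only if $p=o(n^{1/3})$, and their errors are asymptotically independent if $p/n^{1/3}\to\infty$. We obtain their joint limit at the transition and an expansion of the regret. At a single fixed cost the results are proved for $p\log^2 n=o(n^{1/4})$. For approximate maximizers of the concordance function, this restriction is sharp up to logarithmic factors.

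*Keywords*: Chernoff distribution; Concordance; Increasing dimension; Optimal treatment regime; Oracle property

## 1. Introduction

An individualized treatment regime often has two parts: a score that ranks patients, and a threshold above which they are treated. The concordance-assisted learning (CAL) of Fan *et al.* (2017) estimates them in turn. The score, called the prescriptive index, maximizes a rank criterion of the type studied by Han (1987), Sherman (1993) and Cavanagh and Sherman (1998). The threshold then maximizes the inverse propensity score weighted value of Zhang *et al.* (2012). With $p$ fixed, the index converges at rate $n^{-1/2}$ and the threshold at rate $n^{-1/3}$. The threshold therefore has the limit law of Chernoff (1964) and Kim and Pollard (1990), as if the index were known.

Later work on many covariates has concentrated on the index. Liang *et al.* (2018) and Shi *et al.* (2021) studied variable selection for CAL. Fan *et al.* (2020) linearized rank estimators in increasing dimension, and their normal approximation requires at least $p=o(n^{1/5})$. Thresholds are closely related to isotonic estimates of the link function. For these, Balabdaoui *et al.* (2019) and Dai *et al.* (2022) gave rates of convergence in monotonic index models. Sawaya *et al.* (2024) treated a fitted high dimensional index as a noisy measurement of the true one and estimated the link by deconvolution. We know of no limit law for a cube root threshold computed from a rank index of growing dimension on the same data.

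The argument for fixed $p$ has a short reach. The error in a patient's fitted index is of order $(p/n)^{1/2}$, which exceeds the error of the threshold once $p$ passes $n^{1/3}$. The application in Fan *et al.* (2017) has $p=12$ and $n^{1/3}\approx 10$. Reuse of the data raises a second difficulty. The threshold is determined by fluctuations of size $n^{1/3}$ in a sum over subjects, and $p$ free coefficients can move about $p$ chosen subjects across any given cut-off. Does the limit law survive when the index is less accurate than the threshold that is placed on it?

We answer this question for Gaussian covariates, a smooth monotonic index model, a known propensity score, and bounded outcomes that depend on a fixed number of linear combinations of the covariates. Let $p\log^2n=o(n^{1/2})$. For most treatment costs, the CAL threshold is equivalent to the threshold computed from the true index plus independent Gaussian measurement error. Chernoff's law thus persists, with an unchanged scale. The oracle property does not: at $p\asymp n^{1/3}$ the threshold parts from the oracle threshold, and beyond that point their errors become independent.

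The proof uses a feature that separates concordance from value. The concordance function does not involve the cost of treatment, so the index is fitted without knowledge of where the threshold will fall. Its capacity to overfit must be shared among all possible locations. This is why our results concern most costs. We quantify the amount of averaging over costs that is needed, and show that it is necessary, up to logarithmic factors, when the concordance function is maximized only approximately.

Section 2 gives the estimator and its asymptotic properties. Section 3 shows that the condition on the cost is sharp, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2. Estimation with many covariates

### 2.1. Notation and the two-step estimator

The data $(Y_i,A_i,X_i)$, $i=1,\ldots,n$, are independent and identically distributed (IID). Here $Y$ is the response, $A\in\{0,1\}$ is the treatment, and $X\in\mathbb R^p$, where $p$ may grow with $n$. We assume stable unit treatment values, no unmeasured confounders and a known propensity score $\pi(X)\in(0,1)$. For a fixed working function $\nu$, define

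$$
W=\frac{\{Y-\nu(X)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}},\qquad R=\frac{Y\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}.
$$

Both have conditional mean $D(X)=E(Y\mid X,A=1)-E(Y\mid X,A=0)$. The first step of CAL chooses a unit vector $\hat\beta$ to maximize

$$
\hat C_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}(W_i-W_j)\,I(\beta'X_i>\beta'X_j).
$$

Suppose that treating a patient costs $\kappa$ in units of the response. For scores $S=(S_1,\ldots,S_n)$, let

$$
\hat V_n(S,c)=\frac1n\sum_{i=1}^n(R_i-\kappa)\,I(S_i\ge c),
$$

and let $c(S)$ be any maximizer in $c$. When $\kappa=0$, this is the value estimator used by Fan *et al.* (2017), apart from a term that is free of the regime. Its population version is $V(\beta,c)=E\{(R-\kappa)I(\beta'X\ge c)\}$, with $\kappa$ held fixed.

We work under the model $D(X)=Q(T)$, where $T=\beta_0'X$. The best threshold is $c_\kappa=Q^{-1}(\kappa)$. The CAL threshold and the oracle threshold are

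$$
\hat c=c(\hat\beta'X_1,\ldots,\hat\beta'X_n),\qquad \hat c^{\rm or}=c(T_1,\ldots,T_n).
$$

Dots denote derivatives, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\phi_s$ is the $N(0,s^2)$ density. Put

$$
k=p\log^2n,\qquad r=k^{1/3}n^{-2/3}.
$$

### 2.2. Limiting distribution of the threshold

We use the following conditions.

*Condition 1.* $X\sim N(0,I_p)$. For a fixed $q<p$, write $X=(X^{(1)},X^{(2)})$ with $X^{(1)}\in\mathbb R^q$. Then $(X^{(1)},W,R)$ is independent of $X^{(2)}$, and its law does not depend on $n$.

*Condition 2.* $D(X)=Q(\beta_0'X)$ with $\|\beta_0\|=1$. The derivatives $\dot Q$ and $\ddot Q$ are bounded and continuous, and $\dot Q>0$.

*Condition 3.* $W$ and $R$ are bounded. The functions $E(RW\mid X)$ and $E(R^2\mid X)$ are Lipschitz, $\mathrm{var}(R\mid X)>0$ everywhere, and $E\{\mathrm{var}(W\mid X)\}>0$.

*Condition 4.* The cost $\kappa$ is uniform on $[\kappa_0-\ell_n,\kappa_0+\ell_n]$ and independent of the data and $\hat\beta$. Here $\kappa_0$ is in the range of $Q$, and $\ell_n\to0$. A fixed cost, $\ell_n=0$, is allowed.

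*Condition 5.* $\|\hat\beta\|=1$ and $\hat C_n(\hat\beta)\ge\max_{\|\beta\|=1}\hat C_n(\beta)-O_p(r^2)$.

*Condition 6.* $kr=o(\ell_n+n^{-1/3})$.

By rotation invariance, any $q$ orthonormal linear combinations can play the role of $X^{(1)}$. The estimator is not told which they are. Conditions 1–3 hold, for example, in a trial with Gaussian covariates, $\pi=1/2$ and $Y=\mu(X)+AQ(T)+\epsilon$. It suffices that $Q$ is bounded and satisfies condition 2, that $\mu$, $\nu$ are bounded Lipschitz functions of $X^{(1)}$, that $T$ is a function of $X^{(1)}$, and that $\epsilon$ is a bounded, non-degenerate, independent error. The function $\nu$ need not equal $\mu$.

Condition 5 includes the exact maximizer. Condition 6 trades the number of covariates against the spread of the cost. With a fixed cost it reads $p\log^2n=o(n^{1/4})$. It can be met with some $\ell_n\to0$ exactly when $p\log^2n=o(n^{1/2})$.

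Let $c_0=Q^{-1}(\kappa_0)$, and define

$$
v=2E\{\dot Q(T)\phi(T)\},\qquad a=\frac{2\{W-Q(T)\}\phi(T)}{v},\qquad \tau^2=E(a^2),
$$

$$
\sigma^2=E\{\mathrm{var}(R\mid X)\mid T=c_0\},\qquad \gamma=\left\{\frac{4\sigma^2}{\dot Q(c_0)^2\phi(c_0)}\right\}^{1/3}.
$$

Let $\mathbb C$ denote the maximizer of $B(h)-h^2$, where $B$ is a standard two-sided Brownian motion.

**Theorem 1.** Under conditions 1–6 there are IID standard normal variables $g_1,\ldots,g_n$, on an extension of the probability space, that are independent of $\kappa$ and $(X_i^{(1)},W_i,R_i)_{i\le n}$ and have the following property. With $S_i^\circ=T_i+\tau(p/n)^{1/2}g_i$,

(a) $\hat c-c(S^\circ)=o_p(n^{-1/3})$;

(b) $n^{1/3}(\hat c-c_\kappa)\to\gamma\,\mathbb C$ in distribution.

The scale $\gamma$ depends on neither $p$ nor the first step. An interval for $c_\kappa$ based on Chernoff quantiles and a consistent estimate of $\gamma$ therefore needs no correction for dimension and no sample splitting under these conditions.

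### 2.3. Comparison with the oracle threshold

For $0<s<\infty$, let $B_0$ and $B_s$ be jointly Gaussian standard two-sided Brownian motions whose increments over intervals $\mathcal I_1$ and $\mathcal I_2$ satisfy

$$
\mathrm{cov}\{B_0(\mathcal I_1),B_s(\mathcal I_2)\}=\int_{\mathcal I_1}\int_{\mathcal I_2}\phi_s(u-u^*)\,du^*\,du. \tag{1}
$$

To construct them, take white noise on the $(u,y)$-plane with intensity $\phi(y)\,du\,dy$, and integrate it over the strips $u\in\mathcal I_1$ and $u+sy\in\mathcal I_2$. Let $B_\infty$ be a Brownian motion independent of $B_0$. For $s\in[0,\infty]$, let $\mathbb C_s$ maximize $B_s(h)-h^2$.

**Theorem 2.** Assume conditions 1–6.

(a) If $p/n^{1/3}\to\lambda\in[0,\infty]$, then with $s=\tau\lambda^{1/2}/\gamma$,

$$
n^{1/3}(\hat c^{\rm or}-c_\kappa,\ \hat c-c_\kappa)\to\gamma\,(\mathbb C_0,\mathbb C_s)\quad\text{in distribution}.
$$

(b) For every $s>0$, $\mathbb C_s\ne\mathbb C_0$ almost surely. Hence $\hat c-\hat c^{\rm or}=o_p(n^{-1/3})$ if and only if $p=o(n^{1/3})$.

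When $\lambda=\infty$, the two thresholds use the same responses and have the same limit law, yet their errors are asymptotically independent. Each is determined by about $n^{2/3}$ subjects whose scores lie near the cut-off, and the two groups hardly overlap.

The same order of $p$ decides which step of CAL loses more value.

**Theorem 3.** Under conditions 1–6,

$$
V(\beta_0,c_\kappa)-V(\hat\beta,\hat c)=\frac{\dot Q(c_0)\phi(c_0)}2\left\{\frac{\tau^2p}n+(\hat c-c_\kappa)^2\right\}\{1+o_p(1)\}+o_p(n^{-2/3}).
$$

Randomness of the cost is only a way of stating a result about most fixed costs.

**Corollary 1.** Assume conditions 1–3 and 5, and $p\log^2n=o(n^{1/2})$. Let $\mathcal K$ be a compact interval in the range of $Q$, and suppose that the same $\hat\beta$ is used for every cost. There are sets $\mathcal E_n$, with Lebesgue measure tending to 0, such that theorems 1–3 hold for every non-random sequence of costs $\kappa_n\in\mathcal K\setminus\mathcal E_n$ that converges to a limit $\kappa_0$.

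## 3. Sharpness of the condition on the cost

If condition 6 is reversed, apart from a factor $\log^2n$, the cube root rate itself can fail.

**Theorem 4.** Assume conditions 1–4, $p\log^2n=o(n^{1/2})$, and

$$
pr/(\ell_n+n^{-1/3})\to\infty.
$$

There is a random unit vector $\check\beta$, independent of $\kappa$ and satisfying condition 5, whose threshold $\check c$ has $n^{1/3}|\check c-c_\kappa|\to\infty$ in probability.

At a fixed cost, the displayed condition holds as soon as $p\ge n^{1/4}$. Thus no theorem that covers all approximate maximizers in condition 5 can dispense with averaging over costs in the range where the transition of theorem 2 occurs. The vector $\check\beta$ is an adversarial construction, and theorem 4 does not assert that the exact maximizer fails.

## 4. Discussion

Under conditions 1–6, two statements that coincide for fixed $p$ come apart. The first is that the threshold has the oracle's distribution, and it holds throughout. The second is that the threshold is close to the oracle's, and it holds only for $p=o(n^{1/3})$.

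We have not determined the behaviour of the exact maximizer at one prespecified cost when $p\log^2n$ is not $o(n^{1/4})$. Theorem 4 shows that a proof would need more than the near optimality in condition 5. We also do not know how far beyond $n^{1/2}$ covariates the limit law survives for the exact maximizer. The description of the fitted index as a noisy measurement uses Gaussian covariates in an essential way. Other designs, estimated nuisance functions and the doubly robust version of CAL are not covered.

## Appendix A

Throughout, $n$ is large and $k=o(n^{1/2})$, so that $k/n\le r\le n^{-1/2}$. The letter $K$ denotes positive constants that do not depend on $n$ or $p$. Put $t=20p\log n$. Let $\mathcal N$ be an $n^{-5}$-net of the unit sphere with at most $\exp(6p\log n)$ points. We work on the event $\max_i\|X_i\|\le n$, whose probability tends to 1.

We use two published inequalities for IID observations $Z_i$. First, let $f$ be a bounded symmetric kernel with $Ef(z,Z)=0$ for all $z$, and let $\|f\|_{\rm op}$ be its operator norm on $L_2$. With probability at least $1-Ke^{-t}$,

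$$
\Big|\sum_{i\ne j}f(Z_i,Z_j)\Big|\le K\Big\{n\|f\|_2t^{1/2}+n\|f\|_{\rm op}t+n^{1/2}\sup_z\|f(z,\cdot)\|_2t^{3/2}+\|f\|_\infty t^2\Big\} \tag{2}
$$

(Giné *et al.*, 2000). Second, for uniformly bounded Vapnik–Chervonenkis (VC) type classes with fixed characteristics and $\sup Ef^2\le\epsilon$, where $\epsilon\ge1/n$,

$$
E\sup_f|(P_n-P)f|\le K\{(\epsilon\log n/n)^{1/2}+\log n/n\} \tag{3}
$$

(Giné and Guillou, 2001). Here $P_n$ is the empirical measure.

For a unit vector $\beta$, put $\rho=\beta'\beta_0=1-\|\beta-\beta_0\|^2/2$. With $N$ standard normal, define

$$
Q_\rho(s)=E\{Q(T)\mid\beta'X=s\}=E\,Q\{\rho s+(1-\rho^2)^{1/2}N\}.
$$

Gaussian integration by parts gives $\partial_\rho Q_\rho(s)=sE\dot Q-\rho E\ddot Q$, with the same argument as in the last display. Therefore

$$
|\partial_\rho Q_\rho(s)|\le K(1+|s|),\qquad V(\beta,c)=\int_c^\infty\{Q_\rho(s)-\kappa\}\phi(s)\,ds. \tag{4}
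$$

For scores $S$, define the local value process

$$
\mathbb Z(S;h)=n^{2/3}\{\hat V_n(S,c_\kappa+n^{-1/3}h)-\hat V_n(S,c_\kappa)\}.
$$

Statements that are uniform in $h$ refer to the range $|c_\kappa+n^{-1/3}h-c_0|\le1$.

### A.1. Linearization of the index

We need a linearization of the kind studied by Sherman (1993) and Fan *et al.* (2020), with a smaller remainder. Put

$$
C(\beta)=E\hat C_n(\beta),\qquad \zeta=\frac1n\sum_ia_iX_i,\qquad \tilde\beta=\frac{\beta_0+\zeta}{\|\beta_0+\zeta\|}.
$$

Since $E(a\mid X)=0$, we have $\|\zeta\|=O_p\{(p/n)^{1/2}\}$.

**Lemma 1.** With probability tending to 1, the following holds for all unit vectors $\beta_1,\beta_2$. With $d=\|\beta_1-\beta_2\|$ and $\bar d=\|\beta_1-\beta_0\|+\|\beta_2-\beta_0\|$,

$$
\big|(\hat C_n-C)(\beta_1)-(\hat C_n-C)(\beta_2)-v(\beta_1-\beta_2)'\zeta\big|\le K\{d\bar d(k/n)^{1/2}+r^{3/2}d^{1/2}+rd+r^2\}.
$$

*Proof.* The statistic $\hat C_n(\beta)$ is a $U$-statistic with kernel

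$$
f_\beta(z,z^*)=\tfrac12(w-w^*)\,\mathrm{sgn}\{\beta'(x-x^*)\}.
$$

Fix distinct $\beta_1,\beta_2\in\mathcal N$ and use the Hoeffding decomposition. Each bound below fails with probability at most $Ke^{-t}$, which allows a union bound over all pairs.

*Linear part.* We have $2Ef_\beta(z,Z)=\Psi(w,\beta'x,\rho)$, where

$$
\Psi(w,s,\rho)=w\{2\Phi(s)-1\}-\int Q_\rho(u)\,\mathrm{sgn}(s-u)\phi(u)\,du.
$$

Thus $\partial_s\Psi=2\{w-Q_\rho(s)\}\phi(s)$ and $\partial_s\Psi(W,T,1)=va$. By (4), the derivatives $\partial_\rho\Psi$, $\partial_s\partial_\rho\Psi$ and $\partial_s^2\Psi$ are bounded. Also $|\rho_1-\rho_2|\le d\bar d/2$. Taylor expansion shows that

$$
\Psi(W,\beta_1'X,\rho_1)-\Psi(W,\beta_2'X,\rho_2)-va(\beta_1-\beta_2)'X
$$

has subexponential norm at most $Kd\bar d$. By Bernstein's inequality its centred average is at most $Kd\bar d(t/n)^{1/2}$.

*Degenerate part.* Put $f=f_{\beta_1}-f_{\beta_2}$, $s=\beta_1'x$ and $\delta=(\beta_1-\beta_2)'x$. Then $f(z,z^*)\ne0$ implies $|s-s^*|\le|\delta|+|\delta^*|$. Call $z$ regular if $|\delta|\le\Lambda d$, where $\Lambda=10(\log n)^{1/2}$. Write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to pairs of regular points.

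The kernel $f_1$ is bounded by $KI(|s-s^*|\le2\Lambda d)$. Its degenerate projection therefore has squared $L_2$ norm, squared sectional norms and, by the Schur test, operator norm at most $K\Lambda d$. Since $\Lambda t\le Kk$ and $t\le n^{1/2}$, inequality (2) bounds the corresponding $U$-statistic by

$$
K\{(kd)^{1/2}/n+kd/n+k^2/n^2\}\le K(r^{3/2}d^{1/2}+rd+r^2).
$$

For $f_2$ we use two events.

(i) Every interval $\mathcal I$ contains at most $K(n|\mathcal I|+t)$ of the $s_i$. This follows from Bernstein's inequality for the intervals whose endpoints are normal quantiles of orders $j/n$.

(ii) $\sum_i|\delta_i|I(|\delta_i|>\Lambda d)\le(t+1)d$. This follows from $E\exp\{|N|I(|N|>\Lambda)\}\le1+n^{-10}$.

By (ii), there are at most $t+1$ irregular points. Assign each pair with $f_2\ne0$ to its member with the larger $|\delta_i|$, which is irregular. By (i) and (ii), there are at most $K(ndt+t^2)$ such pairs. Moreover,

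$$
|Ef_2(z,Z)|\le K|\delta|I(|\delta|>\Lambda d)+Kn^{-10},\qquad |Ef_2|\le Kn^{-10}.
$$

The degenerate $U$-statistic of $f_2$ is thus at most $K(dt/n+t^2/n^2)\le K(rd+r^2)$.

*Removal of the net.* Replacing $\beta$ by its nearest net point moves each score by at most $n^{-4}$. Only pairs whose scores at the net point are within $2n^{-4}$ can change order. The number of subjects within that distance of an earlier subject is stochastically smaller than a binomial variable with parameters $n$ and $2n^{-3}$, and so is at most $t$. By (i), each has at most $Kt$ such neighbours. Hence $\hat C_n$ changes by at most $Kt^2/n^2\le Kr^2$. All other terms change by less than $Kr^2$. ∎

**Lemma 2.** Condition 5 implies $\|\hat\beta-\tilde\beta\|=O_p(r)$. Conversely, every random unit vector within $O_p(r)$ of $\tilde\beta$ satisfies condition 5.

*Proof.* We have $C(\beta)=E[Q(T)\{2\Phi(\beta'X)-1\}]=\Gamma(\rho)$, say. Gaussian integration by parts gives

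$$
\dot\Gamma(\rho)=2E\{\dot Q(T)\phi(\beta'X)\},\qquad \ddot\Gamma(\rho)=2E\{\ddot Q(T)\dot\phi(\beta'X)\}.
$$

So $\dot\Gamma$ is Lipschitz and bounded away from 0 on $[-1,1]$, with $\dot\Gamma(1)=v$. In particular, $C(\beta_0)-C(\beta)\ge\|\beta-\beta_0\|^2/K$. Lemma 1 with $\beta_2=\beta_0$ now gives $\|\hat\beta-\beta_0\|=O_p\{(k/n)^{1/2}\}$.

Take any unit $\beta$ within $O_p\{(k/n)^{1/2}\}$ of $\beta_0$, and apply lemma 1 with $\beta_1=\beta$ and $\beta_2=\tilde\beta$. We have

$$
C(\beta)-C(\tilde\beta)=v(\beta-\tilde\beta)'\beta_0+O(d\bar d^{\,3}),\qquad (\beta-\tilde\beta)'(\beta_0+\zeta)=-\tfrac12\|\beta_0+\zeta\|d^2.
$$

Therefore

$$
\hat C_n(\beta)-\hat C_n(\tilde\beta)=-\tfrac12v\|\beta_0+\zeta\|d^2+O_p(r^{3/2}d^{1/2}+rd+r^2). \tag{5}
$$

Condition 5 forces $d=O_p(r)$. For the converse, apply (5) to an exact maximizer and to the given vector. ∎

### A.2. Averaging over the cost

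Write $\hat S_i=\hat\beta'X_i$ and $\tilde S_i=\tilde\beta'X_i$.

**Lemma 3.** Under conditions 1–6, $\mathbb Z(\hat S;h)-\mathbb Z(\tilde S;h)=o_p(1)(1+h^2)$ uniformly in $h$.

*Proof.* By (4), $\partial_c\{V(\hat\beta,c)-V(\tilde\beta,c)\}=O_p(k/n)$ uniformly in $c$. The population parts of the two processes thus differ by $O_p(n^{-1/6})|h|$. For the centred parts it suffices, by linearity, to treat the weights $\omega=R$ and $\omega=1$ separately.

Divide the line into windows $J_j=c_0+n^{-1/3}[j,j+1)$, and put $m=1+\ell_nn^{1/3}$. Let $j_\kappa$ be the label of the window containing $c_\kappa$. It takes values in a set $\mathcal J$ of at most $Km$ consecutive integers, each with probability at most $K/m$.

Fix $M$. For unit vectors $b_1,b_2$ with $\|b_1-b_2\|\le Mr$, define

$$
\Delta_j=\sup_{c\in J_j}\big|n(P_n-P)[\omega\{I(b_1'X\ge c)-I(b_2'X\ge c)\}]\big|.
$$

Put $t^*=t+K_1m\log n$ for a large constant $K_1$. We claim that, with probability tending to 1,

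$$
\sum_{j\in\mathcal J+i}\Delta_j^2\le K(nrt^*+t^{*2}) \tag{6}
$$

for all such $b_1,b_2$ and all integers $|i|\le2n^{1/3}$.

To prove this, fix the following:

- a shift $i$;
- net points $b_1,b_2$ at distance at most $2Mr$;
- a point $c_j\in J_j$ on a grid of mesh $n^{-5}$, for each $j\in\mathcal J+i$;
- a vector $y=(y_j)$ in a $1/2$-net of the unit sphere of $\mathbb R^{|\mathcal J|}$.

There are $o(e^{t^*})$ choices. Consider

$$
F=\omega\sum_jy_j\{I(b_1'X\ge c_j)-I(b_2'X\ge c_j)\}.
$$

Let $E_j$ be the event that the $j$th pair of indicators differ, and put $\delta=(b_1-b_2)'X$. Because $b_1$ and $b_2$ are unit vectors, $\delta$ is independent of $(b_1+b_2)'X$. Hence $P(E_j\mid\delta)\le K|\delta|$. The $c_j$ lie in different windows, so at most $L=2+n^{1/3}|\delta|$ of the $E_j$ occur together. By the Cauchy–Schwarz inequality,

$$
F^2\le KL\sum_jy_j^2I(E_j)\le KL.
$$

As $n^{1/3}r\to0$, it follows that

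$$
E|F|^l\le K^lE(|\delta|L^{l/2})\le K^l\,l!\,r,\qquad l\ge2.
$$

Bernstein's inequality gives $|n(P_n-P)F|\le K\{(nrt^*)^{1/2}+t^*\}$, except with probability $2e^{-t^*}$.

Next consider the number of subjects with $b_1'X$ or $b_2'X$ within $2n^{-4}$ of some $c_j$. It is binomial with mean below 1, so it is at most $t^*$ except with probability $Ke^{-t^*}$. Each score is that close to at most two of the $c_j$. Rounding arbitrary $b_1,b_2,c_j$ to the net and grid therefore changes the vector of centred sums by at most $Kt^*$ in Euclidean norm. A union bound and maximization over $y$ prove (6).

By lemma 2, inequality (6) applies to $(\hat\beta,\tilde\beta)$ with probability arbitrarily close to 1 when $M$ is large. The cost is independent of these vectors and of the data. Averaging over it alone gives

$$
E_\kappa\Big\{\max_{|i|\le2n^{1/3}}\frac{\Delta_{j_\kappa+i}^2}{(1+i^2)^2}\Big\}\le\frac Km(nrt^*+t^{*2})\le K\Big(nr\log n+m\log^2n+\frac{nrk}m\Big),
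$$

where we used $k\le nr$. The first two terms are $o(n^{2/3})$. The third equals $n^{2/3}kr/(\ell_n+n^{-1/3})$, which is $o(n^{2/3})$ by condition 6.

On the window $J_{j_\kappa+i}$ we have $1+i^2\le K(1+h^2)$. There the centred parts differ by at most $n^{-1/3}(\Delta_{j_\kappa+i}+\Delta_{j_\kappa})$ for each weight. Markov's inequality completes the proof. ∎

### A.3. The linearized index as a noisy measurement

We use one step of the Gaussian conditioning technique (Bolthausen, 2014). Let $\mathbf G$ be a matrix of IID standard normal variables with $n$ rows. Let $\mathbf e\in\mathbb R^n$ be a unit vector and $g_0$ an independent standard normal variable. Put

$$
\xi=\mathbf G'\mathbf e,\qquad g=(I_n-\mathbf e\mathbf e')\mathbf G\xi/\|\xi\|+g_0\mathbf e.
$$

The matrix $(I_n-\mathbf e\mathbf e')\mathbf G$ is independent of $\xi$, and its law is invariant under right rotations. Hence $g\sim N(0,I_n)$ is independent of $\xi$, and

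$$
\mathbf G\xi/\|\xi\|=g+(\|\xi\|-g_0)\mathbf e. \tag{7}
$$

Moreover, let the columns of $O$ be an orthonormal basis of $\xi^\perp$. Given $(\xi,g)$, the columns of $\mathbf GO$ are independent $N(0,I_n-\mathbf e\mathbf e')$.

Apply this conditionally on $(X_i^{(1)},W_i,R_i)_{i\le n}$. Take for $\mathbf G$ the matrix $\mathbf X_2$ with rows $X_i^{(2)}$, and take $\mathbf e=\mathbf a/\|\mathbf a\|$, where $\mathbf a=(a_1,\ldots,a_n)'$. On the negligible event $\mathbf a=0$, choose $\mathbf e$ arbitrarily. This defines the $g_i$ of theorem 1.

The second block of $\zeta$ is $\|\mathbf a\|\xi/n$, so (7) gives the exact representation

$$
\tilde S_i=\alpha'X_i^{(1)}+\varrho_1g_i+\eta a_i,\qquad \varrho_1=\frac{\|\mathbf a\|\,\|\xi\|}{n\|\beta_0+\zeta\|},\qquad \frac\eta{\varrho_1}=\frac{\|\xi\|-g_0}{\|\mathbf a\|}, \tag{8}
$$

where $\alpha$ is the first block of $\tilde\beta$. We have

$$
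\|\mathbf a\|=\tau n^{1/2}+O_p(1),\qquad \|\xi\|=p^{1/2}+O_p(1),\qquad \|\beta_0+\zeta\|=1+O_p(n^{-1/2}).
$$

Conditions 1 and 2 imply that the second block of $\beta_0$ is zero; write $\beta_0^{(1)}$ for the first. Thus $\tilde S$ satisfies the hypotheses of the next lemma with $\varrho_2=0$.

**Lemma 4.** Let $g_i^*$ be IID standard normal, independent of $\kappa$, $g$ and $(X_i^{(1)},W_i,R_i)_{i\le n}$. Let

$$
S_i=\alpha'X_i^{(1)}+\varrho_1g_i+\varrho_2g_i^*+\eta a_i.
$$

The coefficients may depend on all these variables. Put $\varrho=(\varrho_1^2+\varrho_2^2)^{1/2}$, and suppose that

$$
\|\alpha-\beta_0^{(1)}\|+|\varrho_1-\tau(p/n)^{1/2}|+|\varrho_2|=O_p(n^{-1/2}),\qquad \eta/\varrho=O_p\{(p/n)^{1/2}\}.
$$

Then, under conditions 1–4, $\mathbb Z(S;h)-\mathbb Z(S^\circ;h)=o_p(1)(1+h^2)$ uniformly in $h$.

*Proof.* Note that $\eta=O_p(p/n)=O_p(n^{-1/2})$. Consider non-random coefficients within $Mn^{-1/2}$ of those of $S^\circ$. For one subject, the indicators $I(S\ge c)$ and $I(S^\circ\ge c)$ differ with probability at most $Kn^{-1/2}\log n$. They are indicators of half-spaces in the $q+3$ variables $(X^{(1)},g,g^*,a)$. By (3), applied with weights $R$ and $1$, the centred parts of the two processes differ uniformly by $O_p(n^{-1/12}\log n)$.

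For the population part, hold the coefficients fixed and put $y=c-\alpha'X^{(1)}$. Integrating out the Gaussian errors gives

$$
-\partial_cE\{(R-\kappa)I(S\ge c)\}=E\{(R-\kappa)\phi_\varrho(y-\eta a)\}. \tag{9}
$$

We may assume $|\eta a|\le\varrho$, and we expand (9) in $\eta$.

The term of order zero is $E[\{Q(T)-\kappa\}\phi_\varrho(y)]$. By Gaussian conditioning and boundedness of $\dot Q$ and $\ddot Q$, it equals

$$
\{Q(c)-\kappa\}\phi(c)+O(\|\alpha-\beta_0^{(1)}\|+\varrho^2).
$$

The first-order term is $-\eta E\{\psi(X^{(1)})\dot\phi_\varrho(y)\}$, where $\psi=2\phi(T)\,\mathrm{cov}(R,W\mid X)/v$. The function $\psi$ is bounded and Lipschitz. Integration by parts in the direction $\alpha$ shows that this term is $O(|\eta|)$.

Finally, $|\ddot\phi_\varrho(y-z)|\le K\varrho^{-2}\phi_{2\varrho}(y)$ for $|z|\le\varrho$. The remainder is therefore $O(\eta^2/\varrho^2)$.

At the random coefficients, (9) consequently equals $\{Q(c)-\kappa\}\phi(c)+O_p(n^{-1/2})$, uniformly for $|c-c_0|\le1$. The same holds for $S^\circ$. The population parts differ by $O_p(n^{-1/6})|h|$. ∎

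### A.4. Proof of theorems 1 and 2

Lemmas 3 and 4 give, uniformly in $h$,

$$
\mathbb Z(\hat S;h)=\mathbb Z(S^\circ;h)+o_p(1)(1+h^2). \tag{10}
$$

Given $\kappa$, the processes $\mathbb Z(T;\cdot)$ and $\mathbb Z(S^\circ;\cdot)$ are sums of IID terms. We analyse them along any non-random sequence $\kappa\to\kappa_0$. By passing to subsequences we may assume $p/n^{1/3}\to\lambda$.

By the calculation following (9), both means converge locally uniformly to $-\dot Q(c_0)\phi(c_0)h^2/2$. The covariance function of each process converges to $\sigma^2\phi(c_0)$ times that of Brownian motion. The covariance between an increment of the first over $\mathcal I_1$ and of the second over $\mathcal I_2$ is

$$
\sigma^2\phi(c_0)\int_{\mathcal I_1}P\{u+\tau(p/n^{1/3})^{1/2}N\in\mathcal I_2\}\,du+o(1).
$$

The summands are $O(n^{-1/3})$ and are indexed by intervals. Theorem 2.11.22 of van der Vaart and Wellner (1996) gives tightness on compact sets, and the Lindeberg theorem identifies the joint Gaussian limit. After rescaling $h$ by $\gamma$, the limits are positive multiples of $B_0(h)-h^2$ and $B_s(h)-h^2$, with $s=\tau\lambda^{1/2}/\gamma$. This includes the cases $s=0$ and $s=\infty$.

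We next localize the maximizers. The VC bound for half-spaces gives $\sup_c|\hat V_n(\hat S,c)-V(\hat\beta,c)|=O_p\{(p/n)^{1/2}\}$. By (4) and lemma 2, $\hat c\to c_0$ in probability. The same argument applies to $c(S^\circ)$ and $\hat c^{\rm or}$.

For either IID process, theorem 2.14.1 of van der Vaart and Wellner (1996) gives $E\sup_{|h|\le H}|\mathbb Z-E\mathbb Z|\le KH^{1/2}$. Summing over dyadic $H$, and using the expansion of (9) for the mean, we obtain

$$
-Kh^2-O_p(1)\le\mathbb Z(h)\le O_p(1)-h^2/K \tag{11}
$$

uniformly in $h$. By (10) and (11), all three rescaled thresholds are tight.

The limit processes have continuous paths and unique maximizers. The argmax theorem, applied to the sum of the three processes on the product space, now gives

$$
n^{1/3}\{\hat c^{\rm or}-c_\kappa,\ c(S^\circ)-c_\kappa,\ \hat c-c_\kappa\}\to\gamma(\mathbb C_0,\mathbb C_s,\mathbb C_s)
$$

in distribution. This proves theorem 1 and part (a) of theorem 2.

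For part (b), the case $s=\infty$ follows from independence and continuity of Chernoff's distribution. For $0<s<\infty$, equation (1) gives

$$
\bar B(h)=E\{B_s(h)\mid B_0\}=\int\big[\Phi\{(h-u)/s\}-\Phi(-u/s)\big]\,dB_0(u).
$$

This process has continuously differentiable paths. Hence, at each fixed $h$, the upper right derivative of $B_s-\bar B$ is $+\infty$ almost surely, as it is for Brownian motion. Since $B_s-\bar B$ is independent of $B_0$, the same is true at $h=\mathbb C_0$. So $\mathbb C_0$ cannot maximize $B_s(h)-h^2$. The equivalence in part (b) follows by considering subsequences. ∎

### A.5. Proof of theorem 3 and corollary 1

Differentiating (4) gives $\partial_\rho V(\beta,c)=E\{\dot Q(T)\mid\beta'X=c\}\phi(c)$. Expansion in $\rho$ and $c$ shows that the regret equals

$$
\tfrac12\dot Q(c_0)\phi(c_0)\{\|\hat\beta-\beta_0\|^2+(\hat c-c_\kappa)^2\}\{1+o_p(1)\}.
$$

The second block of $\tilde\beta$ has norm $\varrho_1$. By lemma 2 and (8),

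$$
\|\hat\beta-\beta_0\|^2=\tau^2p/n+O_p(p^{1/2}/n).
$$

The last term is $o_p(n^{-2/3})$, which proves theorem 3.

For corollary 1, define $f_n(\kappa)=E\min\{1,n^{1/3}|\hat c-c(S^\circ)|\}$ at the non-random cost $\kappa$. The $g_i$ do not depend on the cost. Apply theorem 1 with $\ell_n=(kr)^{1/2}$. For each $\kappa_0$, the average of $f_n$ over $[\kappa_0-\ell_n,\kappa_0+\ell_n]$ tends to 0. Integration over $\kappa_0$ in a neighbourhood of $\mathcal K$ and dominated convergence give $\epsilon_n=\int_{\mathcal K}f_n\to0$.

The set $\mathcal E_n=\{\kappa\in\mathcal K:f_n(\kappa)>\epsilon_n^{1/2}\}$ has measure at most $\epsilon_n^{1/2}$, and part (a) of theorem 1 holds outside it. The other conclusions follow, because the joint limit of $\hat c^{\rm or}$ and $c(S^\circ)$ was proved for every convergent sequence of costs. ∎

### A.6. Proof of theorem 4

We perturb $\tilde\beta$ so as to create narrow peaks in the estimated value curve. Put

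$$
m=1+\ell_nn^{1/3},\qquad \Omega=(prn^{1/3}/m)^{1/2},\qquad H=\min(\Omega^{1/4},\log n).
$$

The hypothesis implies that $\Omega$, $H$ and $p$ tend to infinity.

*Sites of the peaks.* Among the points $u_j=c_0+(j+\frac12)Hn^{-1/3}$, retain those within $Hn^{-1/3}$ of the support of $c_\kappa$. Their number $J$ is at most $Km$. Let $u_*$ be the site nearest to $c_\kappa$, and put $h_*=n^{1/3}(u_*-c_\kappa)$. Then $|h_*|\le H/2$.

Also $|h_*|\to\infty$ in probability. Indeed, if the support of $c_\kappa$ lies within $Hn^{-1/3}/4$ of $c_0$, then $|h_*|\ge H/4$. Otherwise $\ell_n\ge Hn^{-1/3}/K$, and the density bound $K/\ell_n$ for $c_\kappa$ gives $P(|h_*|\le M)\le KM/H$.

*Subjects to be moved.* By condition 3 there is an $\epsilon>0$ such that $P(R>\kappa_0+2\epsilon\mid X)\ge\epsilon$ for $X^{(1)}$ in some ball centred on the hyperplane $T=c_0$. Define

$$
\chi_i=I\big(R_i>\kappa_0+2\epsilon,\ \min_j|\tilde S_i-u_j|\le r\big).
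$$

For $|z|\le\varrho$, we have $\phi_{\varrho/2}(y)/K\le\phi_\varrho(y-z)\le K\phi_{2\varrho}(y)$. Hold the coefficients in (8) fixed, with $\alpha$ near $\beta_0^{(1)}$, $\varrho_1$ small and $|\eta a|\le\varrho_1$. The probability that a subject is selected at a given site then lies between $r/K$ and $Kr$. By (3), the empirical proportions differ from these probabilities by $o_p(r)$, uniformly over sites and coefficients. With probability tending to 1, each site therefore has of order $nr$ selected subjects, and $\|\chi\|^2\asymp nJr$.

*The perturbation.* Let $\mathcal F$ be generated by $\kappa$, $\xi$, $g$ and $(X_i^{(1)},W_i,R_i)_{i\le n}$. The vector $\chi$ is $\mathcal F$-measurable. With $O$ and $\mathbf e$ as in Appendix A.3, put $\mathbf G^*=\mathbf X_2O+\mathbf e\,y'$, where $y$ is an independent standard normal vector. Given $\mathcal F$, the entries of $\mathbf G^*$ are IID standard normal.

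Let $\xi^*=\mathbf G^{*\prime}\chi/\|\chi\|$. Let $\vartheta\in\mathbb R^p$ have first block zero and second block $rO\xi^*/\|\xi^*\|$. Then $\vartheta\perp\tilde\beta$, and

$$
\check\beta=(\tilde\beta+\vartheta)/(1+r^2)^{1/2}
$$

is a unit vector that does not involve $\kappa$. By lemma 2, it satisfies condition 5.

Apply (7) to $\mathbf G^*$ and $\chi/\|\chi\|$. This gives a vector $g^*\sim N(0,I_n)$, independent of $\mathcal F$, such that

$$
\check S_i:=(\tilde\beta+\vartheta)'X_i=S_i+\eta_1\chi_i,\qquad S_i=\tilde S_i+rg_i^*+\eta_2a_i.
$$

Here $\eta_1=r\{\|\xi^*\|+O_p(1)\}/\|\chi\|$ and $|\eta_2|\le r\|y\|/\|\mathbf a\|=O_p\{r(p/n)^{1/2}\}$. Lemma 4 applies to $S$. With (11), it gives $\mathbb Z(S;h)=O_p(1)(1+h^2)$ uniformly in $h$.

Put $\bar\eta=rp^{1/2}/\|\chi\|$. Then $\eta_1/\bar\eta\to1$ in probability, and $\eta_2/\bar\eta=O_p\{(Jr)^{1/2}\}=o_p(1)$. Since $\bar\eta\asymp\{pr/(nJ)\}^{1/2}$, we also have

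$$
\bar\eta\le Kr,\qquad n^{2/3}\bar\eta\ge\Omega/K.
$$

*Height of the peaks.* With probability tending to 1,

$$
\hat V_n(\check S,c)-\hat V_n(S,c)=\frac1n\sum_i\chi_i(R_i-\kappa)\,I(c-\eta_1\le S_i<c). \tag{12}
$$

Every non-zero summand is at least $\epsilon$. Because $\max_i|g_i^*|=O_p\{(\log n)^{1/2}\}$, the sum vanishes whenever $c$ is farther than $r\log n=o(n^{-1/3})$ from all sites. As $|h_*|\to\infty$, it follows that $\sup_{|h|\le M}\mathbb Z(\check S;h)=O_p(1)$ for every fixed $M$.

At $c=u_*$, the sum in (12) includes every selected subject with

$$
\tilde S_i+rg_i^*\in[u_*-2\bar\eta/3,\ u_*-\bar\eta/3].
$$

Given $\mathcal F$, the subjects selected at that site meet this requirement independently, each with probability at least $\bar\eta/(Kr)$. There are of order $nr$ of them, and $n\bar\eta\to\infty$. So at least $n\bar\eta/K$ meet it, with probability tending to 1. Hence

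$$
\mathbb Z(\check S;h_*)\ge\Omega/K-O_p(H^2)\to\infty
$$

in probability. The maximizer of $\mathbb Z(\check S;\cdot)$ therefore leaves every bounded set. Dividing the scores by $(1+r^2)^{1/2}$ moves thresholds near $c_0$ by $O(r^2)=o(n^{-1/3})$, which proves the theorem. ∎
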